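\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{On Underdamped Nesterov's Acceleration in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $r\in(-1,2)$ be the momentum parameter of Nesterov's method (\texttt{NAG}) and put $\gamma=(r+1)/3$. The known rates on convex functions are $O(k^{-2\gamma})$ for the objective value and $o(k^{-2\gamma-1})$ for the minimal squared gradient norm. Chen, Shi and Yuan asked whether the first is in fact $o(k^{-2\gamma})$. We show that the answer depends on the dimension $d$. If $d<3+2\gamma$, both exponents can be strictly increased, uniformly over the function class. If $d=3+2\gamma$, the little-$o$ rate holds. If $d>\max\{3+2\gamma,2/(1-\gamma)\}$, it fails for a fixed smooth function. This decides the question in every dimension for $-1<r<4/5$. When the minimizers form a bounded set and $-1/2<r\le1/2$, we obtain the rates $O(k^{-1-\eta})$ and $O(k^{-2-\eta})$ in every finite dimension, with $\eta=\eta(r,d)>0$. The threshold $r=-1/2$ is sharp. The upper bounds extend to FISTA.
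\end{abstract}

\section{Introduction}

Consider the minimization of a convex function $f$ on $\R^d$ that has an $L$-Lipschitz gradient and a minimizer $x^\star$. A standard first-order method for this problem is Nesterov's accelerated gradient method (\texttt{NAG}) \cite{N83},
\[
x_k=y_{k-1}-s\nabla f(y_{k-1}),\qquad
y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad \beta_k=\frac{k-1}{k+r},
\]
with $y_0=x_0$ and $0<s\le1/L$. For a composite objective $\Phi=f+g$, replacing $\nabla f$ by the proximal subgradient $G_s$ gives FISTA \cite{BT}. The objective error is $O(k^{-2})$ for $r=2$, and $o(k^{-2})$ for $r>2$ \cite{AP}. We study the underdamped range $r<2$ and write $\gamma=(r+1)/3$ throughout.

\subsection{Motivation}

For $-1<r<2$, the main theorem of Chen, Shi and Yuan \cite{CSY} states that
\begin{equation}\label{known}
f(y_k)-f(x^\star)=O(k^{-2\gamma}),\qquad
\min_{0\le i\le k}\|\nabla f(y_i)\|^2=o(k^{-2\gamma-1}).
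\end{equation}
The first exponent goes back to \cite{ACR,AAD20}. For the low-resolution model $\ddot X+\frac{3\gamma}t\dot X+\partial f(X)\ni0$, it is attained by $f(x)=|x|$ on the line \cite{AAD18}. The algorithm, however, also loses energy at a rate proportional to $\|\nabla f\|^2$, and this rules that example out. Two questions arise, the first of which is the open problem of \cite{CSY}.

\begin{tcolorbox}
\begin{itemize}
\item Is the objective error always $o(k^{-2\gamma})$?
\item Can the exponents in \eqref{known} be increased on $\R^d$?
\end{itemize}
\end{tcolorbox}

The following heuristic explains why the dimension matters. An orbit that saturates \eqref{known} oscillates as if $f$ were a cone, and convexity then forces the region available to later iterates to shrink. Measured in the natural unit of length $k^{1-\gamma}$, the cross-section of that region loses volume like $k^{-1-\gamma}$. An oscillation narrower than $k^{-1/2}$ units is destroyed by the gradient dissipation. One direction is taken up by the escape to infinity, so saturation requires $(d-1)/2>1+\gamma$.

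\subsection{Overview of contribution}

Table \ref{tab} lists the results. In each row, $\eta>0$ depends only on $r$ and $d$. No growth or flatness condition is assumed.

\begin{table}[htb]
\centering\small
\begin{tabular}{lllll}
\toprule
Iterates & Range & Objective value & Min.\ gradient$^2$ & Theorem\\
\midrule
arbitrary & $-1<r<2$, \ $d<3+2\gamma$ & $O(k^{-2\gamma-\eta})$ & $O(k^{-2\gamma-1-\eta})$ & \ref{low}\\
arbitrary & $r=\frac12$, \ $d=4$ & $o(k^{-1})$ & as in \eqref{known} & \ref{border}\\
arbitrary & $-1\le r<2$, \ $d>\max\{3+2\gamma,\frac2{1-\gamma}\}$ & $o(k^{-2\gamma})$ can fail & & \ref{counter}\\
\midrule
bounded & $-\frac12<r\le\frac12$, \ every $d$ & $O(k^{-1-\eta})$ & $O(k^{-2-\eta})$ & \ref{bounded}\\
bounded & $\frac12<r<2$, \ $d<\frac{4\gamma}{2\gamma-1}$ & $O(k^{-2\gamma-\eta})$ & $O(k^{-2\gamma-1-\eta})$ & \ref{bounded}\\
\bottomrule
\end{tabular}
\caption{Convergence rates of \texttt{NAG} on $\R^d$.}\label{tab}
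\end{table}

\paragraph{General convex functions}
For $-1<r<1/2$, the little-$o$ rate holds for all functions and all $s\le1/L$ exactly when $d\le3$. For $1/2\le r<4/5$, it does so exactly when $d\le4$. For $4/5\le r<2$, it holds when $d\le4$ and fails when $d>6/(2-r)$. We do not decide the dimensions in between.

\paragraph{Bounded iterates}
The iterates are bounded whenever the set of minimizers is. The bound \eqref{known} beats the exponent $1$ of gradient descent only for $r>1/2$. For bounded iterates in any fixed dimension, the exact threshold is $r>-1/2$ (Theorem \ref{bounded} and Proposition \ref{sharp}).

\subsection{Notations}

The class $\mathcal F_L^1(\R^d)$ consists of the convex functions with $L$-Lipschitz gradient. All objectives are assumed to have a minimizer. We write $B$ for the closed unit ball and $a_+=\max\{a,0\}$. For continuous convex $g$, we set $G_s(y)=\bigl(y-\operatorname{prox}_{sg}(y-s\nabla f(y))\bigr)/s$. Unless stated otherwise, $c,C>0$ depend only on $r$ and $d$ and may change from line to line. The relation $X\asymp Y$ means $cY\le X\le CY$. For $r=-1$ we take $\beta_k\equiv1$.

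\subsection{Related works and organization}

The low- and high-resolution differential equations for \texttt{NAG} come from \cite{SBC} and \cite{SDJS}. Faster rates than \eqref{known} are known under growth and flatness conditions; see for example \cite{ADR}. Convergence of the iterates at $r=2$ was proved in \cite{JR,BFN}. Morteza \cite{M} showed that the continuous trajectories need not converge for $r<2$. His widening valleys convert oscillation into drift, and the same effect is one ingredient of our counterexample. For gradient flows, Siegel and Wojtowytsch \cite{SW} found a logarithmic difference between finite and infinite dimension.

Our Lyapunov function is a variant of those in \cite{ACR,CSY}. The use of volume as a measure of progress comes from cutting-plane methods \cite{NY}. Exchanging basis vectors to increase a determinant is the device behind barycentric spanners \cite{AK}.

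Section \ref{s2} constructs the Lyapunov function. Section \ref{s3} proves the improved exponents, and Section \ref{s4} treats composite objectives. Section \ref{s5} covers the critical parameters. Section \ref{s6} gives the counterexample, and Section \ref{s7} concludes.

\section{Lyapunov function and time averages}\label{s2}

Let $0<\gamma<1$. After translating and replacing $f$ by $s(f-f(x^\star))$, we may assume $x^\star=0$, $f(0)=0$, $s=1$ and $L\le1$. For $k\ge1$ put
\[
v_k=x_k-x_{k-1},\qquad g_k=\nabla f(y_{k-1}),\qquad F_k=f(y_{k-1})-\tfrac12\|g_k\|^2 .
\]
Then $F_k\ge f(x_k)\ge0$, and the phase-space representation is
\begin{equation}\label{phase}
v_1=-g_1,\qquad v_k=\beta_{k-1}v_{k-1}-g_k\quad(k\ge2).
\end{equation}
The standard inequality $f(y')\ge f(y)+\ip{\nabla f(y)}{y'-y}+\frac12\|\nabla f(y')-\nabla f(y)\|^2$ gives, with $\kappa=0$,
\begin{equation}\label{conv}
F_j\ge F_k+\ip{g_k}{x_j-x_k}-\tfrac\kappa2\|g_k\|^2\qquad(j,k\ge1).
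\end{equation}
This remains true when $(x_j,F_j)$ is replaced by $(z,0)$ for any minimizer $z$. With Section \ref{s4} in mind, we allow any fixed $\kappa\in[0,1)$. From \eqref{conv},
\begin{equation}\label{defect}
D_k:=\ip{g_k}{x_k}+\tfrac\kappa2\|g_k\|^2-F_k\ge0,\qquad \ip{g_k}{x_j}\le F_j+D_k .
\end{equation}

\begin{itemize}
\item[\textbf{(I)}] The energy $H_k=F_k+\frac12\|v_k\|^2$ satisfies, by \eqref{phase} and \eqref{conv},
\begin{equation}\label{energy}
H_{k+1}\le H_k-\tfrac12(1-\beta_k^2)\|v_k\|^2-\tfrac{1-\kappa}2\|g_{k+1}\|^2 .
\end{equation}
It suffices to bound $H_k$, because \eqref{energy} implies
\begin{equation}\label{transfer}
f(x_k)\le H_k,\qquad f(y_k)\le H_k,\qquad \min_{0\le i\le k}\|g_{i+1}\|^2\le CH_{\lceil k/2\rceil}/k .
\end{equation}

\item[\textbf{(II)}] The mixed term $Z_k=\ip{x_k}{v_k}$ satisfies
\begin{equation}\label{virial}
Z_k-\beta_{k-1}Z_{k-1}=\|v_k\|^2+\ip{g_k}{v_k}-\ip{g_k}{x_k}.
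\end{equation}

\item[\textbf{(III)}] Adding the squared distance, we set
\[
U_k=H_k+\frac{2\gamma}kZ_k+\frac{\gamma(1+\gamma)}{k^2}\|x_k\|^2
=F_k+\frac12\Bigl\|v_k+\frac{2\gamma}kx_k\Bigr\|^2+\frac{\gamma(1-\gamma)}{k^2}\|x_k\|^2 .
\]
Thus $U_k\asymp H_k+\|x_k\|^2/k^2$.
\end{itemize}

\begin{lemma}\label{lyap}
There are weights $w_k>0$, independent of $f$, with $w_k/k^{2\gamma}\to1$, such that $\cE_k=w_kU_k$ satisfies $\cE_1\le C\|x_0\|^2$ and
\[
\cE_{k-1}-\cE_k\ge ck^{2\gamma}\Bigl(\|g_k\|^2+\frac{D_k}k+\frac{\|x_k\|^2}{k^3}\Bigr)\qquad(k\ge2).
\]
\end{lemma}

\begin{proof}
The inequality $D_1\ge0$ reads $2F_1+\|x_1\|^2+(1-\kappa)\|g_1\|^2\le\|x_0\|^2$, which bounds $U_1$. By \eqref{energy}, $U_k+\|g_k\|^2\le CU_{k-1}$. Let $\mathcal R$ denote any term bounded in absolute value by $C(\|g_k\|\sqrt{U_{k-1}}/k+U_{k-1}/k^2)$. We have $\beta_{k-1}=1-3\gamma/k+O(k^{-2})$ and $\|v_k-v_{k-1}\|\le\|g_k\|+C\sqrt{U_{k-1}}/k$. Hence
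\begin{align*}
H_k-H_{k-1}&\le-\frac{3\gamma}k\|v_k\|^2-\frac{1-\kappa}2\|g_k\|^2+\mathcal R,\\
\frac{Z_k}k-\frac{Z_{k-1}}{k-1}&=\frac{\|v_k\|^2-F_k-D_k}k-\frac{1+3\gamma}{k^2}Z_k+\mathcal R,\\
\frac{\|x_k\|^2}{k^2}-\frac{\|x_{k-1}\|^2}{(k-1)^2}&=\frac{2Z_k}{k^2}-\frac{2\|x_k\|^2}{k^3}+\mathcal R .
\end{align*}
Combine these with the coefficients of $U_k$ and add $2\gamma U_k/k$. The terms in $F_k$, $\|v_k\|^2$ and $Z_k$ cancel. Young's inequality for $\mathcal R$ then gives
\[
\Bigl(1+\frac{2\gamma}k\Bigr)U_k\le\Bigl(1+\frac C{k^2}\Bigr)U_{k-1}-\frac{1-\kappa}4\|g_k\|^2-\frac{2\gamma}kD_k-\frac{2\gamma(1-\gamma^2)}{k^3}\|x_k\|^2 .
\]
Take $w_k/w_{k-1}=(1+2\gamma/k)/(1+C/k^2)$ and normalize.
\end{proof}

For an integer $t\ge8$, let $\mathbb P_t$ be the probability on the window $t<k\le2t$ with weights $p_k\propto(k-t-2)_+^2(2t-k)_+^2$. Let $\E_t$ be the corresponding mean over $k$, and put $X_t^2=t^{-1}\sum_{t<k\le2t}\|x_k\|^2$. The mean gradient is very small, and this turns the one-sided bound in \eqref{defect} into a two-sided one.

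\begin{lemma}\label{avg}
We have $\E_t\|g_k\|^2\le CH_t/t$ and $\|\E_tg_k\|\le CX_t/t^2$. Moreover,
\begin{align}
\bigl|\E_t(\ip{g_k}{x_k}-\|v_k\|^2)\bigr|&\le C\bigl(X_t/t+\E_t\|g_k\|\bigr)\sqrt{H_t},\label{avir}\\
\E_t|\ip{g_k}{x_j}|&\le2F_j+2\E_tD_k+CX_t\|x_j\|/t^2\qquad(j\ge1).\label{two}
\end{align}
If $\cE_{2t}\ge(1-\varepsilon)\cE_t$, then
\begin{equation}\label{small}
t\,\E_t\|g_k\|^2+\E_tD_k+X_t^2/t^2\le C\varepsilon U_t .
\end{equation}
If in addition $\varepsilon\le c$, then $\E_t\ip{g_k}{x_k}\ge cU_t$.
\end{lemma}

\begin{proof}
The weights and their first and second differences are $O(t^{-1})$, $O(t^{-2})$ and $O(t^{-3})$. The first bound follows from \eqref{energy}. The second follows by summation by parts in
\[
g_k=-(x_k-2x_{k-1}+x_{k-2})-(1-\beta_{k-1})(x_{k-1}-x_{k-2}).
\]
Summation by parts in \eqref{virial} gives \eqref{avir}. For \eqref{two}, use $|a|=2a_+-a$ and \eqref{defect}. Summing Lemma \ref{lyap} over the window gives \eqref{small}. Finally, $\E_tU_k\ge cU_t$, so for small $\varepsilon$ the bounds \eqref{small} and \eqref{avir} give
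\[
cU_t\le\E_tH_k\le\tfrac32\E_t\ip{g_k}{x_k}+C\sqrt\varepsilon\,U_t.\qedhere
\]
\end{proof}

\section{Underdamped Nesterov's acceleration in finite dimension}\label{s3}

Both theorems of this section assert, in the original units and for all $k\ge1$, that
\begin{equation}\label{rate}
\max\{f(x_k),f(y_k)\}-f(x^\star)\le\frac{CR^2}{sk^{p}},\qquad
\min_{0\le i\le k}\|\nabla f(y_i)\|^2\le\frac{CR^2}{s^2k^{p+1}} .
\end{equation}
By \eqref{transfer} and the scaling $f\mapsto R^{-2}f(R\,\cdot)$, it is enough to prove $H_k\le Ck^{-p}$ when $R=1$.

\subsection{Based on determinants}

\begin{proposition}\label{exchange}
Let $\|x_0\|\le1$ and let $T\ge1$ be an integer. Assume one of the following.
\begin{itemize}
\item[(a)] $d(2\gamma-1)<4\gamma$, and all iterates $x_k$ lie in $B$.
\item[(b)] $d<3+2\gamma$, and some iterate has $\|x_{j_*}\|\ge T$.
\end{itemize}
Then $\cE_T\le CT^{-\eta}$ for some $\eta=\eta(r,d)\in(0,1)$.
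\end{proposition}

\begin{proof}
Adding a dummy variable if needed, we assume $d\ge2$. Let $t_i=\lambda^i$ for a large integer $\lambda$, and let $t_n\le T<t_{n+1}$. Constants that depend on $\lambda$ are written $C_\lambda$. It suffices to show that $\cE_{t_n}\ge t_n^{-\eta}$ is impossible for large $n$, so assume this inequality.

Put $u_i=U_{t_i}$ and $b_i=t_i^{1-\gamma}\cE_{t_i}^{1/2}\asymp t_i\sqrt{u_i}$. Choose $C_0\ge1$ such that $\|x_k\|\le C_0b_i$ on the $i$th window $(t_i,2t_i]$. Define
\[
\begin{array}{lllll}
\text{(a)}& m=d,& R_i=1,& Q=\lambda^{2\gamma},& \delta=t_n^{-(\gamma-1/2)_+-\eta/2};\\[2pt]
\text{(b)}& m=d-1,& R_i=C_0\max_{1\le l\le i}b_l,& Q=\lambda^{1+\gamma},& \delta=t_n^{-1/2}.
\end{array}
\]

\textbf{(I) Most windows are good.} Call $1\le i<n$ \emph{good} if $\cE_{t_{i+1}}\ge(1-Q^{-2})\cE_{t_i}$ and $R_i\le C_0b_i$. The first condition fails at most $C_\lambda(\eta n+1)$ times. In case (a), the second holds once $(1-\gamma)i\ge\eta n/2$. In case (b), it says that $b_i$ is a running maximum. Since $b_{i+1}\le\lambda^{1-\gamma}b_i$ and $b_n\ge\lambda^{(1-\gamma-\eta/2)n}$, this fails at most $C(\eta n+1)$ times. So at least $n-C_\lambda(\eta n+1)$ indices are good.

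\textbf{(II) Later iterates are small in a seminorm.} For good $i$, set $N_i(z)=R_i\,\E_{t_i}|\ip{g_k}z|/u_i$. By \eqref{two}, \eqref{small} and $R_i\le Ct_i\sqrt{u_i}$,
\[
N_i(x_j)\le CR_i\Bigl(\frac{F_j}{u_i}+Q^{-2}\Bigr)+\frac{C\|x_j\|}Q,\qquad
N_i(z)\le\frac{CR_i\|z\|}{Q\sqrt{t_iu_i}} .
\]
It follows that $N_i(z)\le C/Q$ for three kinds of vectors, all lying in $B$.
\begin{itemize}
\item $z=x_j/R_{i'}$ with $j$ in a window $i'>i$. Here $F_j\le C\lambda^{-2\gamma}u_i$, and in case (b) also $R_i/R_{i'}\le2\lambda^{\gamma-1}$.
\item $\|z\|\le\delta$. Here $\delta R_i\le C\sqrt{t_iu_i}$ in both cases.
\item In case (b), $z=e:=x_{j_*}/\|x_{j_*}\|$. For large $n$, the bound $\|x_j\|\le Cj^{1-\gamma}$ gives $j_*\ge T$. Hence $F_{j_*}\le Cu_i$, while $R_i/\|x_{j_*}\|\le CT^{-\gamma}\le1/Q$.
\end{itemize}

\textbf{(III) Exchange.} Let $z_1,\dots,z_m$ be $\delta$ times an orthonormal basis of $\R^d$ in case (a), and of $e^\perp$ in case (b). In case (b), append $e$, which is never replaced. The determinant of this basis has absolute value $\delta^m$.

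Go through the good indices in decreasing order. At index $i$, expand each point of the window as
\[
x_k/R_i=\sum_{l=1}^mc_l(k)z_l+c_0(k)e,
\]
omitting the last term in case (a). Let $M=\max_{k,\,l\ge1}|c_l(k)|$, so that $|c_0(k)|\le1+mM$. Lemma \ref{avg} and step (II) give
\[
c\le\E_{t_i}\ip{g_k}{x_k}/u_i\le C(1+2mM)/Q .
\]
Thus $M\ge cQ\ge1$ for large $\lambda$. For a maximizing pair $(k,l)$, replace $z_l$ by $x_k/R_i$. This multiplies the absolute determinant by $M$.

All basis vectors stay in $B$, so at the end
\[
1\ge\delta^m(cQ)^{n-C_\lambda(\eta n+1)} .
\]
The hypotheses say that $2\gamma>m(\gamma-\frac12)_+$ in case (a) and $1+\gamma>m/2$ in case (b). Choosing first $\lambda$ large and then $\eta$ small, we get a contradiction for all large $n$.
\end{proof}

\begin{theorem}\label{low}
Let $-1<r<2$ and $d<3+2\gamma$. There are $\eta,C>0$, depending only on $r$ and $d$, such that for all $f\in\mathcal F^1_L(\R^d)$ and $0<s\le1/L$, \texttt{NAG} obeys \eqref{rate} with
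\[
p=2\gamma+\eta,\qquad R=\|x_0-x^\star\| .
\]
\end{theorem}

\begin{proof}
Since $d\le4$, we also have $d(2\gamma-1)<4\gamma$. Take $\eta$ valid for both cases of Proposition \ref{exchange}, and let $T=\lceil k^{\eta/4}\rceil\le k$. If all iterates lie in $TB$, case (a) gives $\cE_k\le CT^2k^{-\eta}\le Ck^{-\eta/2}$ after rescaling. Otherwise case (b) gives $\cE_k\le\cE_T\le Ck^{-\eta^2/4}$. Now use $H_k\le Ck^{-2\gamma}\cE_k$ and rename $\eta$.
\end{proof}

\subsection{Based on volumes}

Suppose that $\gamma>1/6$ and that all $x_k$ lie in $B$. Fix $\mu\in(1,6\gamma)$ and put $h_i=H_{2^i}$. Let $S(h)$ be the closed convex hull of $\{0\}\cup\{x_j:F_j\le h\}$, and let $V(h,\delta)=\operatorname{vol}(S(h)+\delta B)$. By Steiner's formula and the monotonicity of intrinsic volumes \cite{S}, $V(h,\cdot)$ is a polynomial of degree $d$ with coefficients in $[0,C]$.

\begin{lemma}\label{cut}
There are $c_0\in(0,1)$ and an integer $J$, depending only on $r$ and $d$, with the following property. If $i$ is large, $4^ih_i\ge1$, $h_{i+1}\ge2^{-\mu}h_i$ and $0<\delta\le c_0\sqrt{2^ih_i}$, then
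\[
V(h_i,\delta)\ge(1+c_0)V(h_{i+J},\delta).
\]
\end{lemma}

\begin{proof}
Let $t=2^i$ and $h=h_i$. By \eqref{energy},
\[
\mu\log2\ge\sum_{k=t}^{2t-1}(1-\beta_k^2)(1-F_k/H_k),\qquad\text{while}\qquad\sum_{k=t}^{2t-1}(1-\beta_k^2)\to6\gamma\log2 .
\]
So $t^{-1}\sum_{k=t}^{2t-1}F_k\ge ch$. As $F_k\le h$, there is a constant $b>0$ with $\mathbb P_t(F_k\ge4bh)\ge b$.

Since $X_t\le1\le t\sqrt h$, Lemma \ref{avg} gives $\E_tD_k\le Ch$, and then $\E_t|\ip{g_k}z|\le Ch$ for every $z\in S(bh)$. Choose in $S(bh)$ a basis of its linear span with maximal volume. Every point of $S(bh)$ has coefficients in $[-1,1]$ in this basis, so $\E_t\sup_{z\in S(bh)}|\ip{g_k}z|\le Ch$. By Markov's inequality, some $k$ in the window satisfies
\[
F_k\ge4bh,\qquad\sup_{z\in S(bh)}|\ip{g_k}z|\le Ch,\qquad\|g_k\|^2\le Ch/t .
\]

Let $K=S(bh)+\delta B$. For small $c_0$ and large $t$, \eqref{conv} gives $\ip{g_k}{x_k-z}\ge bh$ for all $z\in K$. Also $\ip{g_k}\cdot$ varies by at most $Ch$ on $K$. Hence $(1-\theta)x_k+\theta K$ is disjoint from $K$ for a small constant $\theta>0$. Both sets lie in $S(h)+\delta B$, so $V(h,\delta)\ge(1+\theta^d)V(bh,\delta)$. Finally, $U_t\le Ch$, so Lemma \ref{lyap} gives $h_{i+J}\le C2^{-2\gamma J}h\le bh$ for a suitable $J$.
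\end{proof}

\begin{theorem}\label{bounded}
Let $-1/2<r<2$ and $d(2\gamma-1)<4\gamma$; the latter is no restriction when $r\le1/2$. There are $\eta,C>0$, depending only on $r$ and $d$, such that for all $f\in\mathcal F_L^1(\R^d)$ and $0<s\le1/L$, \texttt{NAG} obeys \eqref{rate} with
\[
p=\max\{1,2\gamma\}+\eta,\qquad R=\sup_{k\ge0}\|x_k-x^\star\| .
\]
If the set of minimizers is bounded, then $R<\infty$.
\end{theorem}

\begin{proof}
If the set of minimizers is bounded, so are the sublevel sets, and $f(x_k)\le H_1$ gives the last claim. For $\gamma\ge1/2$, the rate is Proposition \ref{exchange}(a). So let $1/6<\gamma<1/2$. Since $H_k$ is nonincreasing, it suffices to bound by a constant every $n$ such that
\begin{equation}\label{record}
2^{(1+\eta)n}h_n\ge\max\bigl\{1,\ \max_{i\le n}2^{(1+\eta)i}h_i\bigr\}.
\end{equation}

Take $0<\theta\le(\mu-1)/(4\mu)$, to be fixed below, and $\eta=\theta^{d+1}/8$. Let $n$ be large and satisfy \eqref{record}. For $0\le q\le d+1$, define
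\[
a_0=\lfloor n/4\rfloor,\qquad a_{q+1}=\lfloor\theta a_q\rfloor,\qquad\delta_q=c_02^{-a_q},\qquad V_q=V(h_{n-a_q},\cdot).
\]
We have $\eta n\le a_q$. For $n-a_q\le i\le n$, this gives $2^ih_i\ge4^{-a_q}$ and $4^ih_i\ge1$.

By \eqref{record}, at most $(1+\eta)a_q/\mu$ indices $i\in[n-a_q,n)$ have $h_{i+1}<2^{-\mu}h_i$. So Lemma \ref{cut} applies with $\delta=\delta_q$ to at least $\frac{\mu-1}{2\mu}a_q-J$ indices in $[n-a_q,\,n-a_{q+1}-J]$. Using every $J$th of them, we obtain
\[
V_{q+1}(\delta_q)\le C\delta_q^{\zeta}\,V_q(\delta_q)\qquad(0\le q\le d),
\]
where $\zeta>0$ does not depend on $\theta$. Now fix $\theta\le\zeta/(d+1)$, so that $\delta_q^\zeta\le C\delta_{q+1}^{d+1}$.

We claim that $V_q(\delta_q)\le C\delta_q^q$ for $q\le d+1$. This is clear for $q=0$. If it holds for $q$, then $V_{q+1}(\delta_q)\le C\delta_q^{q+\zeta}$. The coefficients of $V_{q+1}$ of order at most $q$ are therefore at most $C\delta_q^\zeta$, and
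\[
V_{q+1}(\delta_{q+1})\le C\delta_q^\zeta+C\delta_{q+1}^{q+1}\le C\delta_{q+1}^{q+1}.
\]
For $q=d+1$ the claim gives $\operatorname{vol}(B)\,\delta_{d+1}^d\le C\delta_{d+1}^{d+1}$, which bounds $n$.
\end{proof}

\section{Generalization to composite optimization}\label{s4}

For $\Phi=f+g$ we use the proximal inequality of \cite{LSY}: for all $x,y$ and $0<s\le1/L$,
\[
\Phi(y-sG_s(y))-\Phi(x)\le\ip{G_s(y)}{y-x}-\Bigl(s-\frac{Ls^2}2\Bigr)\|G_s(y)\|^2 .
\]
Let $\kappa=sL<1$. Normalize as in Section \ref{s2}, and put $F_k=\Phi(x_k)$ and $g_k=y_{k-1}-x_k$. The inequality becomes \eqref{conv}, and \eqref{phase} is unchanged. Our bounds on $H_k$ used only these two relations and $F_k\ge0$, so we have the following result.

\begin{theorem}\label{fista}
Let $f\in\mathcal F_L^1(\R^d)$, let $g$ be continuous and convex, and let $0<s<1/L$. Let $r,d,p,R$ be as in Theorem \ref{low} or Theorem \ref{bounded}, with $\eta$ and $C$ now depending also on $sL$. Then FISTA obeys
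\[
\Phi(x_k)-\Phi(x^\star)\le\frac{CR^2}{sk^p},\qquad\min_{0\le i\le k}\|G_s(y_i)\|^2\le\frac{CR^2}{s^2k^{p+1}}\qquad(k\ge1).
\]
\end{theorem}

\section{The critical cases}\label{s5}

\paragraph{The critical dimension}
For $0<\gamma<1$, the equality $d=3+2\gamma$ means $r=1/2$ and $d=4$. The exchange argument can no longer afford to lose a constant factor in each window. We show that these losses cancel as long as the same basis vector keeps being replaced.

\begin{theorem}\label{border}
Let $r=1/2$, $f\in\mathcal F_L^1(\R^4)$ and $0<s\le1/L$. Then $f(x_k)-f(x^\star)$ and $f(y_k)-f(x^\star)$ are $o(1/k)$. For FISTA with $s<1/L$, likewise $\Phi(x_k)-\Phi(x^\star)=o(1/k)$.
\end{theorem}

\begin{proof}
By Theorems \ref{bounded} and \ref{fista}, we may assume that the set of minimizers is unbounded. It then contains a ray $\R_+e$ with $\|e\|=1$, and \eqref{conv} gives $\ip{g_k}e\le0$. Suppose that $\cE_k\to\ell>0$. In this proof constants may depend on the orbit.

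\textbf{(I) Admissible indices.} We have $\sum\|x_k\|^2/k^2<\infty$ and $\|v_k\|\le Ck^{-1/2}$. Hence $\|x_k\|^2/k\to0$ and $kH_k\to\ell$. The proof of \eqref{avir} also works for the weights $kp_k/t$. Together with \eqref{small}, it gives $\E_t[kF_k]\to2\ell/3$. Since $kF_k\le\ell+o(1)$, we get $\mathbb P_t(kF_k\ge\ell/10)>0.62$ for large $t$.

Let $t_i=\lambda^i$ with $\lambda\ge16$, and let $Q=\lambda^{3/2}$. The numbers $\varepsilon_i=1-\cE_{2t_i}/\cE_{t_i}$ are summable. Put
\[
\rho_i^2=2^{-i}+\sum_l2^{-|i-l|}\varepsilon_l,\qquad R_i=C_1\rho_i\sqrt{t_i}.
\]
Then $\sum\rho_i^2<\infty$ and $\frac12\le\rho_{i+1}^2/\rho_i^2\le2$. Call $k$ in window $i$ \emph{admissible} if
\[
kF_k\ge\ell/10,\qquad\|x_k\|\le R_i,\qquad D_k+\|g_k\|^2\le C_1\rho_i^2/t_i .
\]
For large $C_1$ and $i$, the admissible indices have probability at least $0.6$, by \eqref{small}.

Fix a large $n$, and put $\delta=t_n^{-1/2}/\rho_n\le1$ and $\chi_i=\rho_i^2+2^{i-n}\rho_n$. For $i\le n$, Lemma \ref{avg} shows that $N_i(z)=t_iR_i\E_{t_i}|\ip{g_k}z|$ satisfies
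\begin{equation}\label{semi}
N_i(e)\le C\chi_i,\qquad\sup_{\|z\|\le\delta}N_i(z)\le C\chi_i,\qquad N_i(x_j/R_{i'})\le C(2/Q)^{i'-i}+C\chi_i
\end{equation}
for admissible $j$ in a window $i'>i$. The first bound uses the sign of $\ip{g_k}e$.

\textbf{(II) Exchange.} For $i=n,n-1,\dots,i_0$ we build a basis $(z_1,z_2,z_3,e)$ in which $z_1=x_k/R_i$ for an admissible $k$ in window $i$. We track
\[
\Pi_i=|\det(z_1,z_2,z_3,e)|\,R_i/F_k .
\]
As before, $c_l(k)$ denotes the coefficient of $z_l$ in $x_k/R_i$. Start with $\delta$ times an orthonormal basis of $e^\perp$. Some admissible $k$ in window $n$ has $|c_l(k)|\ge1$ for some $l\in\{1,2,3\}$, since otherwise \eqref{semi} would give $c\le C\chi_n$. Exchanging and renumbering, we get $\Pi_n\ge c\delta^3R_nt_n\ge c\rho_n^{-2}$.

Now let $z_1=x_j/R_{i+1}$. Replacing $z_l$ by $x_k/R_i$, with $k$ admissible, multiplies $\Pi$ by
\[
|c_l(k)|\,\frac{R_iF_j}{R_{i+1}F_k}\ge\frac{c\,|c_l(k)|}Q .
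\]
If some choice makes this factor at least $2$, we take it and call the step a \emph{jump}.

Otherwise all coefficients are at most $CQ$ in absolute value. Suppose this is the $b$th consecutive step without a jump. In such steps we replace $z_1$, so $z_2$ and $z_3$ are initial vectors or come from windows $i'\ge i+b+1$. By \eqref{semi} and Markov's inequality, there is a set $\mathcal A$ of admissible indices, of probability at least $0.55$, on which
\[
\bigl(1-C(2/Q)^b-C_\lambda\chi_i\bigr)F_k\le|c_1(k)|\frac{R_i}{R_{i+1}}\,|\ip{g_k}{x_j}| .
\]
Recall that $\ip{g_k}{x_j}\le F_j+D_k$ for all $k$. If $\ip{g_k}{x_j}<-F_j$ throughout $\mathcal A$, then
\[
\frac c{\lambda t_i}\le\frac{F_j}{10}\le\E_{t_i}D_k+\|\E_{t_i}g_k\|\,\|x_j\|\le\frac{C_\lambda\rho_i^2}{t_i},
\]
which is false for large $i$. So some $k\in\mathcal A$ has $|\ip{g_k}{x_j}|\le(1+C_\lambda\chi_i)F_j$. Replacing $z_1$ by this $x_k/R_i$ gives
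\[
\Pi_i\ge\bigl(1-C(2/Q)^b-C_\lambda\chi_i\bigr)\Pi_{i+1}.
\]

\textbf{(III) Conclusion.} Fix $\lambda$ so large that the terms $C(2/Q)^b$ cost at most a factor $2$ in any run of steps without a jump. Each run, except possibly the first, follows a jump that pays for it. Next fix $i_0$ so large that the terms $C_\lambda\chi_i$ cost at most a factor $2$ in total, for all large $n$. Then
\[
CR_{i_0}t_{i_0}\ge\Pi_{i_0}\ge\Pi_n/4\ge c\rho_n^{-2}\to\infty,
\]
a contradiction. Hence $\cE_k\to0$ and $H_k=o(1/k)$.
\end{proof}

\paragraph{The critical momentum}
Our examples use the Moreau envelope $f(x)=\min_z\{\Psi(z)+\frac12\|z-x\|^2\}$ of a proper closed convex function $\Psi$. It belongs to $\mathcal F_1^1$ and has the same minimum and minimizers as $\Psi$. With $s=1$, \texttt{NAG} on $f$ is
\begin{equation}\label{prox}
x_k=\operatorname{prox}_\Psi(y_{k-1}),\qquad\text{that is, \eqref{phase} with }g_k\in\partial\Psi(x_k).
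\end{equation}
In this case $F_k=\Psi(x_k)$.

\begin{proposition}\label{sharp}
Let $-1<r\le-1/2$ and $\varepsilon>0$. There is $f\in\mathcal F_1^1(\R)$ with the unique minimizer $0$ such that, for $s=1$ and $x_0\ne0$, the error $f(x_k)-f(0)$ is not $O(k^{-1-\varepsilon})$.
\end{proposition}

\begin{proof}
Take $\Psi=|x|^p$ with $(1+\varepsilon)(1-2/p)>1$. Its envelope is comparable to $|x|^p$ near $0$. Suppose that $|x_k|^p=O(k^{-1-\varepsilon})$, so that $\sum|x_k|^{p-2}<\infty$. Taylor's formula gives
\[
H_k\ge\bigl(\beta_{k-1}^2-C_p(|x_k|^{p-2}+|x_{k-1}|^{p-2})\bigr)H_{k-1}.
\]
No $H_k$ vanishes, since running \eqref{phase} backwards would give $x_1=0$. Hence $H_k\ge c'k^{-6\gamma}\ge c'/k$ for some $c'>0$, and $v_k^2\ge c'/k$ for large $k$. As $g_k=o(1/k)$, the sign of $v_k$ is eventually constant. Then $x_k$ is unbounded, a contradiction.
\end{proof}

\section{Failure of the little-$o$ rate}\label{s6}

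\begin{theorem}\label{counter}
Let $-1\le r<2$ and $d>\max\{3+2\gamma,\,2/(1-\gamma)\}$. There are $f\in\mathcal F_1^1(\R^d)$, attaining its minimum $0$, and $x_0\in\R^d$ such that \texttt{NAG} with $s=1$ satisfies
\[
\limsup_{k\to\infty}k^{2\gamma}f(x_k)>0,\qquad\limsup_{k\to\infty}k^{2\gamma}f(y_k)>0 .
\]
In particular, for $r=-1$ the objective values need not converge to the minimum on $\R^4$.
\end{theorem}

We construct an orbit of \eqref{prox} that drifts to infinity while bouncing in one of $m=d-1$ transverse directions. Before the bounces become too narrow, a short turn moves them to the next direction. When a direction is used again, the drift has made room for wider bounces.

The hypothesis on $d$ allows us to fix $\nu$ and an integer $M$ with
\[
\frac{1+\gamma}m<\nu<\min\Bigl\{\frac12,1-\gamma\Bigr\},\qquad\mu:=\frac1{2M}<\frac14\min\{\nu,1-2\nu\}.
\]
For $j\ge J$, where $J$ is large, put
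\begin{gather*}
t_j=2^{j^2},\qquad\lambda_j=t_{j+1}/t_j,\qquad\rho_j=j^{-2},\\
a_j=t_j^{\nu-1-\gamma},\qquad\sigma_j=\rho_jt_j^{-\nu}\lambda_j^{-1-\gamma},\qquad h_j=\sigma_jt_{j+1}^{1-\gamma}.
\end{gather*}
In this section $o(\cdot)$ refers to $j\to\infty$.

\subsection{One phase}

We drop the index $j$ and write $T=t_{j+1}$ and $V=t^{-\gamma}$. The relation $X\preceq Y$ means $X\le t^{o(1)}Y$. Fixed powers of $\lambda$ and $\rho$ are $t^{o(1)}$, and
\[
a=Vt^{\nu-1},\qquad\sigma=t^{-\nu+o(1)},\qquad h=Vt^{1-\nu+o(1)},\qquad\sigma aT^{1+\gamma}=ahT^{2\gamma}=\rho .
\]
In a plane with orthonormal coordinates $(\xi,u)$, let $\psi=A_++W$, where
\begin{gather*}
A=a(u-2\sigma\xi-h),\qquad
W=\sum_{l=1}^{M}b_l(\ell_l(\xi)-u)_++\sum_{l=1}^{M-1}b_l(\ell'_l(\xi)-u)_+,\\
b_l=Vt^{-l\mu},\qquad\ell_l(\xi)=-\sigma\mu(M-l)\xi,\qquad\ell_l'(\xi)=\sigma\mu(M-l)(\xi-\xi_*).
\end{gather*}
We call these lines \emph{walls}. The base wall is $\ell_M=\ell_M'=0$. For $l<M$, the $\ell_l$ are entry walls and the $\ell_l'$ are exit walls. All slopes lie in $(-\sigma/2,\sigma/2)$. Stiff walls dissipate energy, so each one is hidden behind a softer one except near an end of the phase. Let $\omega^\pm$ and $n^\pm$ be the unit vectors along $(1,\pm\sigma)$ and $(\mp\sigma,1)$.

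\begin{lemma}\label{onephase}
Run \eqref{prox} for $\psi$ from a time $k_0\in[t,2t]$, starting at $P=(0,Vt^{2\mu})$ with velocity $k_0^{-\gamma}(pn^-+q\omega^-)$, where $\frac12\le p\le2$ and $\rho^2\le q\le\frac12$. For a suitable $\xi_*$, the orbit reaches at a time $k_1\in[T,3T/2]$ a point $P'$ with $\psi(P')=0$ and velocity $k_1^{-\gamma}(-p'n^++q'\omega^+)$. The following hold on $[k_0,k_1]$.
\begin{itemize}
\item[(i)] $|p'-p|\le C\rho$, \ $c\rho\le q'\le q+C\rho$, \ and $\max_kk^{2\gamma}A(x_k)\ge c$.
\item[(ii)] $\xi_k$ is nondecreasing, and $-Vt^{1/2+\mu}\le u_k\le Ct^{1-\gamma-\nu}$. Also $P'=(\Xi,o(\sigma\Xi))$, where $c\rho T^{1-\gamma}\le\Xi\le CT^{1-\gamma}$.
\item[(iii)] $P$ and $P'$ lie at least $\frac12Vt^{2\mu}$ above every wall, and
\[
\ip{n^-}{x_k-P}\ge0,\quad\ip{\omega^-}{x_k-P}\ge0,\quad\ip{n^+}{x_k-P'}\ge0,\quad\ip{\omega^+}{x_k-P'}\le0 .
\]
\end{itemize}
\end{lemma}

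\begin{proof}
Write $v_k=(\dot\xi_k,\dot u_k)$, $Y_k=\psi(x_k)+\frac12\dot u_k^2$ and $\tau=\lceil t^{1-\nu+\mu/2}\rceil$. First run the orbit without the exit walls until time $T$, and set $\xi_*=\xi_T+Vt^{1/2+\nu+\mu}$. Then add the exit walls and follow the orbit until $2\tau$ steps after it passes $\xi_*$.

We argue by induction on $k\le2T$ under the hypothesis
\begin{equation}\label{boot}
k^{2\gamma}Y_k\le3,\qquad Vt^{-\mu/2}\le\dot\xi_k\le k^{-\gamma}.
\end{equation}
Since $\psi$ is $CVt^{-\mu}$-Lipschitz, \eqref{boot} at step $k-1$ implies it at step $k$ up to a factor $2$. This is enough for steps (I)--(III) below, which restore \eqref{boot}.

\textbf{(I) Drift.} For $\xi\ge0$, the term $A_+$ and the walls never act together. Write the $u$-component of $g_k$ as $\phi_k=\phi_k^+-\phi_k^-$, where $\phi_k^+\in[0,a]$ comes from $A_+$ and $\phi_k^-\ge0$ from $W$. For some $|\vartheta_k|\le\frac12$,
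\begin{equation}\label{plane}
\dot u_k=\beta_{k-1}\dot u_{k-1}-\phi_k,\qquad\dot\xi_k=\beta_{k-1}\dot\xi_{k-1}+2\sigma\phi_k^++\vartheta_k\sigma\phi_k^- .
\end{equation}
Thus $z_k^\pm=\dot\xi_k\pm\frac\sigma2\dot u_k$ satisfy
\begin{equation}\label{drift}
z_k^+\ge\beta_{k-1}z_{k-1}^++\sigma\phi_k^+,\qquad z_k^-\le\beta_{k-1}z_{k-1}^-+3\sigma a .
\end{equation}
The first inequality gives $V\preceq\dot\xi_k$. The second, with $k^\gamma\beta_{k-1}\le(k-1)^\gamma$, gives $k^\gamma\dot\xi_k\le q+C\rho$. In particular, the run ends at time $T+o(T)$.

\textbf{(II) Dissipation.} The bound on $Y_k$ gives the bounds on $u_k$ in (ii), and
\begin{equation}\label{depth}
\ell_l(\xi_k)-u_k\le CVt^{l\mu},\qquad\ell_l'(\xi_k)-u_k\le CVt^{l\mu}.
\end{equation}
The case $l=M$ shows that the exit walls are not touched before time $T$, so adding them does not change that part of the orbit.

By \eqref{depth} for $l+1$, entry wall $l$ is touched only if $\sigma\xi_k\le CVt^{(l+1)\mu}$. Likewise, exit wall $l$ is touched only if $\sigma(\xi_*-\xi_k)\le CVt^{(l+1)\mu}$. Each therefore acts within a time interval of length $\preceq t^{\nu+(l+1)\mu}+\tau$. Summing \eqref{plane} over any interval $I$ gives
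\begin{equation}\label{impulse}
\sum_{k\in I}|\phi_k|\le2a|I|+C(\min I)^{-\gamma}.
\end{equation}
A wall of index $l$ contributes at most $b_l$ to $\phi_k^-$. Hence
\[
\sum_k\|g_k\|^2\preceq a^2t+b_Mat+\sum_{l<M}b_l\bigl(at^{\nu+(l+1)\mu}+a\tau+V\bigr)\preceq V^2t^{-\mu/2}.
\]
By convexity, $\Delta_k=\ip{g_k}{v_k}-\psi(x_k)+\psi(x_{k-1})$ lies in $[0,\ip{g_k-g_{k-1}}{v_k}]$, where $g_{k_0}$ here stands for a subgradient of $\psi$ at $x_{k_0}$. Summation by parts and \eqref{phase} give $\sum_k\Delta_k\preceq V^2t^{-\mu/2}$.

\textbf{(III) Energy.} Since $|\phi_ku_k-\psi(x_k)|\le Ch|\phi_k|$, we have
\begin{align}
Y_k-Y_{k-1}&=-\tfrac12(1-\beta_{k-1}^2)\dot u_{k-1}^2-\tfrac12\phi_k^2-\Delta_k+O(\sigma|\phi_k|\dot\xi_k),\label{pe}\\
u_k\dot u_k-\beta_{k-1}u_{k-1}\dot u_{k-1}&=\dot u_k^2-\psi(x_k)+\phi_k\dot u_k+O(h|\phi_k|).\label{pv}
\end{align}
By \eqref{pe}, the main term in the increment of $k^{2\gamma}Y_k$ is $2\gamma k^{2\gamma-1}(\psi(x_{k-1})-\dot u_{k-1}^2)$. We sum it using \eqref{pv} with the weights $2\gamma k^{2\gamma-1}$. By \eqref{impulse} on dyadic intervals, the two $O$-terms contribute at most $C\sigma aT^{1+\gamma}+CahT^{2\gamma}\le C\rho$. The terms in $u\dot u$ contribute $\preceq t^{-\nu}$ after summation by parts. All other terms contribute $\preceq t^{-\mu/2}$. Hence
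\begin{equation}\label{keep}
|k^{2\gamma}Y_k-p^2/2|\le C\rho,
\end{equation}
which closes the induction.

\textbf{(IV) Exit.} Let $I$ be an interval of the run with $\min I\ge T/4$ and $|I|\ge\tau$. Summing \eqref{pv} gives $\sum_I(\psi(x_k)-\dot u_k^2)=o(|I|T^{-2\gamma})$. By \eqref{depth} and \eqref{impulse},
\[
\sum_IW(x_k)\le CVt^{1/2}a|I|=o(|I|T^{-2\gamma}).
\]
With \eqref{keep}, this shows that $A(x_k)\ge cT^{-2\gamma}$, and so $\phi_k^+=a$, for a fixed proportion of $k\in I$. Taking $I=[T/4,T/2]$ in \eqref{drift}, we get $\dot\xi_k\ge c\rho T^{-\gamma}$ for $k\ge T/2$.

Next take for $I$ the first $\tau$ steps after $\xi_*$, and pick a time in $I$ with $A>0$. While $A>0$, the velocity $\dot u$ decreases by at least $a/2$ per step. So $A\le0$ within $Ct^{1-\nu}$ steps. At that moment $\psi=0$, and \eqref{keep} gives $\dot u\le-cT^{-\gamma}$. The orbit then descends freely through a gap of height $\asymp h$. Stop at the first time $k_1$ of this descent with $u-\ell_1'(\xi)\le Vt^{2\mu}$. The descent takes $t^{1-\nu+o(1)}$ steps, so $k_1$ lies within the run. For $\xi\ge\xi_*$ the highest wall is $\ell'_1$, and $0\le u_{k_1}\preceq\sigma V\tau$. This proves (i), (ii) and the first claim of (iii).

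The inequalities for $\omega^\pm$ hold because $\sigma|\dot u_k|=o(\dot\xi_k)$. The one for $n^+$ is clear during the final descent. Before the descent, $Vt^{1-2\nu}\preceq\sigma(\Xi-\xi_k)$, and \eqref{depth} gives
\[
(u_k-\sigma\xi_k)-(u_{k_1}-\sigma\Xi)\ge\tfrac\sigma2(\Xi-\xi_k)-CVt^{2\mu}>0 .
\]
The inequality for $n^-$ follows in the same way from the initial free ascent and the wall $\ell_1$.
\end{proof}

\paragraph{The first phase}
Phase $J$ must start from rest at time $0$. For this phase we omit the entry walls, add the hard wall $u\ge-Vt^{1/2+\mu}$ as a constraint, and take $x_0=(0,u_0)$. Until the exit walls act, $0\le\dot\xi_k\le2\sigma ak$.

The number $t^{2\gamma}Y_t$ is continuous in $u_0$. It vanishes for $u_0=h$ and is at least $t^{2\nu}/2$ for $u_0=h+2at^2$. Choose $u_0$ in between so that it equals $1/2$. From time $k_0=t$ on, the hard wall is inactive, and the proof above applies with $p=1$ and $q=O(\rho)$. Before time $T/2$ we use only $\dot\xi_k\ge0$, which suffices because there are no entry walls.

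Thus all conclusions of the lemma that do not involve $P$ hold on $[0,k_1]$, except that the upper bound in (ii) becomes $u_k\le Cat^2$. To check the early steps, note that for $k\le T/2$ we have $\xi_*-\xi_k\ge c\rho T^{1-\gamma}$ and $\sigma u_k\le C\rho t^{1-\gamma}$. Together with the hard wall, these bounds show that the exit walls are not touched and that the inequalities for $n^+$ and $\omega^+$ hold.

\subsection{Proof of Theorem \ref{counter}}

\textbf{(I) The orbit.} Start with an orthonormal frame $(n_J,\dots,n_{J+m-1},\omega_J)$ of $\R^d$. Given the frame $(n_j,\dots,n_{j+m-1},\omega_j)$, perform phase $j$ in a plane through the current point, with $n^-=n_j$ and $\omega^-=\omega_j$. Define the next frame by $n_{j+m}=n^+$ and $\omega_{j+1}=\omega^+$. Denote the coordinate axes of this plane by $\bar\omega_j,\bar n_j$, and the endpoints of the phase by $P_j,P_j'$. Extend $A_j$ and $W_j$ to $\R^d$ by orthogonal projection. Since $\sigma_{j+1}=o(\sigma_j)$, the total rotation of the frame after phase $j$ is $o(\sigma_j)$.

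Turn $j$ leads from $P_j'$ to $P_{j+1}$ in $N=j^2$ steps. Its $i$th step projects $y_{k-1}$ onto the half-space
\begin{equation}\label{half}
\bigl\{x:\ \ip{\sin\varphi_i\,n_{j+m}+\cos\varphi_i\,n_{j+1}}{x-x_{k-1}}\ge0\bigr\},\qquad\varphi_i=\frac{i\pi}{2N}.
\end{equation}
This rotates the velocity component orthogonal to $\omega_{j+1}$ to the direction $-\cos\varphi_i\,n_{j+m}+\sin\varphi_i\,n_{j+1}$, and multiplies its length by $\beta_{k-1}\cos\frac\pi{2N}$. All points of the turn lie in all of its half-spaces. The turn has length $\Lambda_j\le Cj^2t_{j+1}^{-\gamma}$, and it changes $p$ and $q$ by factors $1+O(\rho_j)$. Since $\sum_{j\ge J}\rho_j$ is small, the hypotheses of Lemma \ref{onephase} hold in every later phase.

It remains to show that a single convex function generates this orbit. Below, $x$ denotes a point of the orbit.

\textbf{(II) Past and future.} We claim that
\begin{align}
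\ip{n_{j+m}}{x-P_j'}\ge0,\quad\ip{\omega_{j+1}}{x-P_j'}\le0&\qquad\text{for $x$ up to $P_j'$},\label{past}\\
\ip{n_j}{x-P_j}\ge0,\quad\ip{\omega_j}{x-P_j}\ge0&\qquad\text{for $x$ from $P_j$ on, $j>J$}.\label{future}
\end{align}
Within phase $j$ these are (iii).

For $j>J$, the function $\ip{n_j}\cdot$ decreases along turn $j-m$, stays constant until $P_{j-1}'$, and increases along turn $j-1$. If $j<J+m$, the constant stretch begins at $x_0$. Hence \eqref{past} for smaller indices gives
\begin{equation}\label{before}
\ip{n_j}{x-P_j}\ge-\Lambda_{j-1},\qquad\ip{\omega_j}{x-P_j}\le0\qquad\text{for $x$ before $P_j$}.
\end{equation}
Now $n_{j+m}=\cos\theta\,n_j-\sin\theta\,\omega_j$ with $\theta=2\arctan\sigma_j$, and $\ip{n_{j+m}}{P_j-P_j'}\ge\sigma_j\Xi_j/2>\Lambda_{j-1}$. This proves the first part of \eqref{past} by induction. The second part holds because $\ip{\omega_{j+1}}{x-P_j}\le Ct_j^{1-\gamma}=o(\Xi_j)$ for $x$ before $P_j$. In this bound, the heights in the first phase contribute at most $C\sigma_Ja_Jt_J^2\le Ct_J^{1-\gamma}$.

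For $x$ in turn $i-1$ or phase $i$, where $i>j$, (ii) gives
\begin{equation}\label{decomp}
x-P_j=\sum_{l=j}^{i-1}\Xi_l\bigl(\bar\omega_l+o(\sigma_l)\bigr)+\xi\bar\omega_i+u\bar n_i,\qquad\xi\ge0,\quad0\le u\le Ct_i^{1-\gamma-\nu}=o(\Xi_{i-1}).
\end{equation}
Turns and negative heights are absorbed in the error terms. We have $\ip{n_j}{\bar\omega_l}\ge\sigma_j/2$ and $\ip{\omega_j}{\bar\omega_l}\ge1/2$ for $l\ge j$, and $\ip{n_j}{\bar n_i}\ge-C\sigma_j$. This proves \eqref{future}. In particular, $\ip{n_j}\cdot$ attains its minimum over the whole orbit on its constant stretch.

\textbf{(III) Half-spaces and walls.} By step (II), $\ip{n_{j+1}}x$ and $\ip{n_{j+m}}x$ are at least their values at $P_j'$ when $x$ precedes turn $j$. They are at least their values at $P_{j+1}$ when $x$ follows it. So the whole orbit lies in every half-space \eqref{half}.

The upward unit normal of a wall of phase $j$ can be written both as $\cos\varphi\,n_j-\sin\varphi\,\omega_j$ and as $\cos\varphi'\,n_{j+m}+\sin\varphi'\,\omega_{j+1}$, with small $\varphi,\varphi'\ge0$. Along this normal, earlier points lie at most $\Lambda_{j-1}$ below $P_j$, by \eqref{before}. Later points lie at most $\Lambda_j$ below $P_j'$, by step (II). Both lengths are $o(t_j^{2\mu-\gamma})$. By (iii), no wall of phase $j$ is touched outside that phase.

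\textbf{(IV) The affine functions $A_j$.} We first show that $A_j\le0$ after phase $j$. We have
\[
\nabla A_j/a_j=(1+o(1))\,n_{j+m}-(1+o(1))\,\sigma_j\omega_{j+1}.
\]
Up to the end of phase $j+m-1$, this gives $A_j(x)\le A_j(P_j')\le0$. For $x$ in turn $i-1$ or phase $i$ with $i\ge j+m$, apply \eqref{decomp} from $P_{j+1}$ to get
\[
A_j(x)/a_j\le-\tfrac12\sigma_j\Xi_{i-1}+Ct_i^{1-\gamma-\nu}.
\]
This is negative, because $m\nu>1+\gamma$ implies
\[
\frac{\sigma_j\Xi_{i-1}}{t_i^{1-\gamma-\nu}}\ge c\rho_j\rho_i\Bigl(\frac{t_i}{t_j}\Bigr)^\nu\lambda_j^{-1-\gamma}\ge c\rho_j^2\lambda_j^{m\nu-1-\gamma}\to\infty .
\]

Next let $x$ lie in phase $i$ or turn $i$, where $i<j$, and put $x^\flat=x-a_i^{-1}A_i(x)_+\bar n_i$. Then
\[
P_j-x^\flat=\sum_{l=i}^{j-1}\bigl(\zeta_l\bar\omega_l+O(h_l)\bigr),\qquad0\le\zeta_l\le\Xi_l .
\]
Also $|\ip{\nabla A_j}{\bar\omega_l}|\le Ca_j\sigma_l$ and $\sigma_l\Xi_l\le Ch_l$. Since $\nu<1-\gamma$, we have $h_{l+1}/h_l\asymp\lambda_l^{1-\gamma-\nu}\to\infty$. Therefore
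\[
A_j(x^\flat)/a_j\le-\tfrac12h_j+C\sum_{l<j}h_l<0 .
\]
It follows that $A_j(x)\le2(a_j/a_i)A_i(x)_+\le A_i(x)_+$.

\textbf{(V) The objective.} Let $\Psi=\sup_j(A_j)_++\sum_jW_j$ on the set defined by all the half-spaces \eqref{half} and the hard wall, and let $\Psi=+\infty$ elsewhere. This function is closed, convex and nonnegative. By steps (III) and (IV), it vanishes on the turns and agrees with its minorant $\psi_j$ along phase $j$. Hence $g_k\in\partial\Psi(x_k)$ for all $k$, and the orbit is that of \texttt{NAG} on the Moreau envelope $f$ of $\Psi$.

By (i), each phase $j$ contains an index $k$ with $\Psi(x_k)\ge ck^{-2\gamma}$ and $\|g_k\|\le2a_j=o(k^{-\gamma})$. Since $f(y_{k-1})\ge\Psi(x_k)$ and $f(x_k)\ge\Psi(x_k)-\frac12\|g_k\|^2$, the theorem follows.\hfill$\square$

\section{Conclusion and discussion}\label{s7}

In finite dimension, slow decay of the Lyapunov function forces the region occupied by later iterates to shrink, and the gradient dissipation limits how far it can shrink. This raises both exponents in \eqref{known} when $d<3+2\gamma$, and for bounded iterates in a much wider range. With the counterexample, it decides the question of \cite{CSY} in every dimension for $-1<r<4/5$.

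Some cases are not covered. We do not treat $r=2$, or $r=-1$ with $d\le3$, and the counterexample uses the step size $s=1/L$. The gains $\eta$ given by our proofs are small and have not been optimized. The condition $d>2/(1-\gamma)$ enters only in step (IV) of the last proof, where the flat gaps $h_j$ must grow.

\begin{tcolorbox}
Does the rate $o(k^{-2\gamma})$ fail already on $\R^5$ when $4/5\le r<2$? What are the best exponents $\eta(r,d)$ in Theorems \ref{low} and \ref{bounded}?
\end{tcolorbox}

\end{document}
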